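# The Exact Mean-Square Rate of Constrained Linear Quadratic Control with One Unknown Multiplicative Noise Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear–quadratic control with i.i.d. random coefficients and input constraints $Hu\le d\|x\|$, in any state dimension. The law of the coefficients is the same at every stage. It is known only to lie in a 2-Wasserstein ball around an empirical law, with unrestricted or compact support, or in any convex Wasserstein-compact set. First, we prove a minimax identity: the best worst-case exponential rate of the second moment of the state equals the supremum of the optimal rates for known laws. A state feedback combined with projected gradient ascent on the noise model approaches this rate. Second, we determine the exact rate for a finite set of laws when the coefficients are observed, and deduce that convexity cannot be dropped. Third, for cone constraints, positive definite weights, observed coefficients and a worst-case rate below one, a single policy attains the known-law optimal expected average cost under every admissible law with finite fourth moments. Finally, examples show that memoryless homogeneous policies, including time-varying two-piece linear policies, can be exponentially suboptimal.

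## 1. Introduction

Linear–quadratic (LQ) control with random coefficients models unreliable actuators and portfolio wealth. Its basic feature is the uncertainty threshold principle. A known noise law determines an optimal exponential rate for the second moment of the state, and the infinite horizon problem is well posed only when this rate is below one [1, 2, 3]. For a scalar state and constraints $Hu\le d|x|$, Wu, Gao, Li and Shi [4] showed that the optimal policy has two linear pieces, given by two coupled Riccati equations.

When the law is estimated from samples, it is natural to guard against a Wasserstein ball around the empirical law [5]. Zhang, Zhang and Wu [6] proposed treating this ambiguity and the constraints of [4] in one learning scheme. Their robust problem has a single unknown law that governs all stages, so it has no Bellman equation on the state space. They replace it by the stagewise penalized game of [7], and hold the noise moments fixed in the gradient analysis. The joint problem with one unknown law is left unsolved.

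For multiplicative noise, the robust designs of [8, 9] seek one linear gain for the whole ambiguity set. For additive noise with one unknown law, linear policies are optimal over Gaussian-centered balls of zero-mean laws [10]. With uncertain means, the best affine policy over a Gelbrich ball solves a semidefinite program [11], but affine policies need not be optimal [12]. These results do not determine what general policies can achieve when the unknown law acts on the coefficients.

One might try to learn the law, or its optimal policy, online. Without constraints, policy gradient converges for a fixed stabilizable law [13], and Q-learning stabilizes almost surely [14]. Compact families of deterministic plants can be stabilized by switching [15]. Expected quadratic cost is harder, because it can be dominated by exponentially rare paths on which the data are misleading. Section 4.3 gives two laws, each stabilizable in mean square, that no single policy stabilizes in mean square.

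**Contributions.** Let $\rho(\nu)$ be the optimal rate when the coefficient law $\nu$ is known. For the ambiguity sets $\mathcal P$ described in the abstract, Theorem 3.4 proves, for the system without additive noise,

$$
\lim_{T\to\infty}\Big(\sup_{\|x_0\|=1}\ \inf_{\pi}\ \sup_{\nu\in\mathcal P}\mathbb E_\nu^\pi\|x_T\|^2\Big)^{1/T}=\sup_{\nu\in\mathcal P}\rho(\nu).
$$

Hence the critical Wasserstein radius for robust stabilization is exactly the distance from the empirical law to the laws that cannot be stabilized even when known. The controller observes only the state and tolerates arbitrary square-integrable additive noise. Without constraints, each update needs one Riccati equation and one convex projection.

Theorem 3.7 gives the exact rate for finite ambiguity sets with observed coefficients. Theorem 3.8 uses the stabilizer to attain the known-law optimal average cost under cone constraints, observed coefficients and finite fourth moments. Section 4 shows that the loss of memoryless homogeneous policies can exceed any given factor per stage.

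The identity concerns the exponent, not the exact finite horizon value. Its prefactor can be large, and we claim no efficient algorithm for the constrained case.

Playing a best response to a no-regret opponent is a known route to minimax theorems and robust optimization [16, 17]. We also use the projected gradient inequality of [18], dwell-time switching [19], and the geometric mixtures of hypothesis testing [20]. The step specific to our problem is to multiply a control Lyapunov function by the exponential of the regret potential.

**Notations and Organization.** Vectors carry the Euclidean norm and matrices the Frobenius norm. We write $y^\pm=\max(\pm y,0)$, $\Delta_N$ for the probability simplex, $e_j$ for a coordinate vector, and $W_2$ for the 2-Wasserstein metric. A function $V$ is 2-homogeneous if $V(sx)=s^2V(x)$ for $s\ge0$. Section 2 formulates the problem, Section 3 proves the guarantees, Section 4 gives examples, and Section 5 concludes.

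## 2. Problem Setup

### 2.1. LQ Problem with Constraints

Consider

$$
x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad Hu_t\le d\|x_t\|,\tag{2.1}
$$

with $x_t\in\mathbb R^m$ and $u_t\in\mathbb R^n$. We assume that $\mathcal K=\{k:Hk\le d\}$ is nonempty. The case $d=0$ gives cone constraints, and $H=0$, $d=0$ gives the unconstrained problem.

Write $\xi_t=[A_t\ B_t]\in\Xi=\mathbb R^{m\times(m+n)}$. For a filtration $(\mathcal F_t)$, the pair $(x_t,u_t)$ is $\mathcal F_t$-measurable and $(\xi_t,w_t)$ is $\mathcal F_{t+1}$-measurable. Each $\xi_t$ has law $\nu$ and is independent of $\mathcal F_t$. The additive noise is square-integrable and otherwise arbitrary.

A policy $\pi$ selects a feasible $u_t$ as a Borel function of $x_0,\dots,x_t$, of $\xi_0,\dots,\xi_{t-1}$, and of an independent random seed. In the rest of this section, $w_t=0$.

### 2.2. LQ Problem with Known Noise Distribution

Let $\mathcal M$ be the set of finite nonnegative measures on $\Xi$ with finite second moment. Their mass need not be one. For $\nu\in\mathcal M$, define

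$$
(\mathcal T_\nu V)(x)=\inf_{k\in\mathcal K}\int V(Ax+\|x\|Bk)\,\nu(d\xi).
$$

This operator is monotone and commutes with positive scalars. By the reverse Fatou lemma, it preserves the class of finite, nonnegative, upper semicontinuous, 2-homogeneous functions.

Put $U_T=\mathcal T_\nu^T\|\cdot\|^2$ and $a_T=\max_{\|x\|=1}U_T(x)$. Then $a_{T+S}\le a_Ta_S$, so Fekete's lemma defines the rate

$$
\rho(\nu)=\lim_{T\to\infty}a_T^{1/T}=\inf_{T\ge1}a_T^{1/T}.\tag{2.2}
$$

If $\nu\ge s\nu'$ with $s\ge0$, then $\rho(\nu)\ge s\rho(\nu')$.

**Definition 2.1 (Certificate).** A certificate $\chi=(V,k)$ consists of a continuous 2-homogeneous function $V\ge\|\cdot\|^2$ and a bounded Borel map $k$ from the unit sphere into $\mathcal K$. Its feedback is $u(x)=\|x\|k(x/\|x\|)$, with $u(0)=0$. Set

$$
\varphi_{\chi,x}(\xi)=\frac{V(Ax+Bu(x))}{V(x)}\quad(x\ne0),\qquad
\Lambda_\chi(\nu)=\sup_{x\ne0}\int\varphi_{\chi,x}\,d\nu .
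$$

**Lemma 2.2.** *Let $\nu\in\mathcal M$.*

*(i) Every policy satisfies $\int\|x_T\|^2d\nu^{\otimes T}\ge U_T(x_0)$ for every value of its seed. If $\nu$ is a probability law, then $U_T(x_0)=\inf_\pi\mathbb E_\nu^\pi\|x_T\|^2$.*

*(ii) $\rho(\nu)=\inf_\chi\Lambda_\chi(\nu)$.*

*Proof.* Every feasible $u$ satisfies $\int U_j(Ax+Bu)\,d\nu\ge U_{j+1}(x)$. Backward induction gives the inequality in (i).

Choose a dense sequence $(k^i)$ in $\mathcal K$. Define $U^r_0=\|\cdot\|^2$ and

$$
U^r_{j+1}(x)=\frac{\|x\|^2}{r}+\min_{i\le r}\int U^r_j(Ax+\|x\|Bk^i)\,d\nu .
$$

These functions are continuous, positive off the origin, nonincreasing in $r$, and at least $U_j$. We claim that $U_j^r\downarrow U_j$. For fixed $s$, continuity in $k$ gives $\lim_rU^r_{j+1}\le\mathcal T_\nu U^s_j$. If the claim holds at $j$, dominated convergence for each $k$ gives $\mathcal T_\nu U^s_j\downarrow U_{j+1}$. The claim follows by induction. For a probability law, the policy that selects the minimizers costs at most $U^r_T(x_0)$. This completes (i).

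Every certificate satisfies $U_T\le\mathcal T_\nu^TV\le\Lambda_\chi(\nu)^TV$, so $\rho(\nu)\le\Lambda_\chi(\nu)$. Conversely, let $\gamma>\rho(\nu)$ and choose $h$ with $a_h<\gamma^h$. The open sets $\{U^r_h<\gamma^h\}$ increase with $r$ and cover the unit sphere. Hence $U^r_h\le\gamma^hU_0^r$ for some $r$. The function $V=\min_{0\le j<h}\gamma^{-j}U^r_j$ then satisfies

$$
\min_{i\le r}\int V(Ax+\|x\|Bk^i)\,d\nu\le\min_{0\le j<h}\gamma^{-j}U^r_{j+1}(x)\le\gamma V(x).
$$

Rescale $V$ and select the first minimizing index. This gives a certificate with $\Lambda_\chi(\nu)\le\gamma$. ∎

### 2.3. LQ Problem with Unknown Noise Distribution

Given samples $\widehat\xi_1,\dots,\widehat\xi_M$ in a closed set $\Omega\subseteq\Xi$, let $\widehat\nu$ be their empirical law and put

$$
\mathbb B_\varepsilon=\{\nu\text{ a probability law on }\Omega:\ W_2(\nu,\widehat\nu)\le\varepsilon\}.
$$

This set is convex, because $W_2^2(\cdot,\widehat\nu)$ is convex under mixing.

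**Assumption 2.3 (Ambiguity set).** One of the following holds.

(a) $\mathcal P$ is a nonempty, convex, $W_2$-compact set of laws. This includes $\mathbb B_\varepsilon$ when $\Omega$ is compact.

(b) $\mathcal P=\mathbb B_\varepsilon$, with $\Omega=\Xi$ and $\varepsilon>0$.

For any set of laws $\mathcal P$, define

$$
J_T(\mathcal P)=\sup_{\|x_0\|=1}\inf_\pi\sup_{\nu\in\mathcal P}\mathbb E_\nu^\pi\|x_T\|^2,\qquad
\bar\rho=\sup_{\nu\in\mathcal P}\rho(\nu).\tag{2.3}
$$

This is the robust LQ problem with terminal cost only. Running costs appear in Corollary 3.5 and Theorem 3.8.

## 3. Gradient Dynamics and Convergence Analysis

### 3.1. Perturbation Analysis of the Rate

The ball in case (b) is not $W_2$-compact, because second moment can escape to infinity. Homogeneity provides a compactification. For $\nu\in\mathcal M$, define a measure $\nu^\circ$ on the unit sphere $\mathbb S$ of $\Xi$ by

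$$
\int_{\mathbb S}f\,d\nu^\circ=\int_{\xi\ne0}\|\xi\|^2f(\xi/\|\xi\|)\,d\nu .
$$

The measures $\nu$ and $\nu^\circ$ give the same integral to every 2-homogeneous function. Thus they have the same $\Lambda_\chi$ and the same $\rho$. Let $\mathcal P^\circ$ be the weak closure of $\{\nu^\circ:\nu\in\mathcal P\}$.

**Lemma 3.1.** *If $\mu_i\to\mu$ weakly on $\mathbb S$, then for every certificate $\chi$,*

$$
\|\mu_i-\mu\|_\chi:=\sup_{x\ne0}\Big|\int\varphi_{\chi,x}\,d(\mu_i-\mu)\Big|\longrightarrow0 .
$$

*In particular, $\Lambda_\chi$ is weakly continuous and $\rho$ is weakly upper semicontinuous on finite measures on $\mathbb S$.*

*Proof.* It suffices to take $\|x\|=1$. The vectors $(x,k(x))$ are then bounded, so the functions $\varphi_{\chi,x}$ are uniformly bounded and equicontinuous on $\mathbb S$. By the Arzelà–Ascoli theorem, they form a totally bounded family. The masses of the $\mu_i$ are bounded, so weak convergence is uniform on this family. The statement about $\rho$ follows from Lemma 2.2(ii). ∎

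**Lemma 3.2.** *Under Assumption 2.3, $\mathcal P^\circ$ is convex and compact, and $\bar\rho=\max_{\mu\in\mathcal P^\circ}\rho(\mu)$. Every $\mu\in\mathcal P^\circ$ equals $\nu^\circ$ for a law $\nu$ that can be chosen in $\mathcal P$ in case (a), and in $\mathbb B_{\varepsilon'}$ for any given $\varepsilon'>\varepsilon$ in case (b).*

*Proof.* The map $\nu\mapsto\nu^\circ$ is linear and second moments are bounded on $\mathcal P$. This gives convexity and compactness, and Lemma 3.1 shows that the maximum is attained. The map is also continuous from $W_2$ to the weak topology, which settles case (a).

In case (b), let $\nu_i^\circ\to\mu$ with $\nu_i\in\mathbb B_\varepsilon$. Choose couplings $(\xi^i,\widehat\xi)$ of $\nu_i$ and $\widehat\nu$ with $\mathbb E\|\xi^i-\widehat\xi\|^2\le\varepsilon^2$. Along a subsequence they converge in law to a pair $(\xi,\widehat\xi)$. Let $\nu$ be the law of $\xi$.

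Lower semicontinuity of nonnegative integrals shows that $\sigma=\mu-\nu^\circ$ is a nonnegative measure. Its mass is $s=\lim_i\mathbb E\|\xi^i\|^2-\mathbb E\|\xi\|^2$. The variables $\langle\xi^i,\widehat\xi\rangle$ are bounded in $L^2$, so their means converge. Therefore

$$
\mathbb E\|\xi-\widehat\xi\|^2+s\le\varepsilon^2 .
$$

If $s=0$, take $\nu'=\nu$. Otherwise, draw $\omega\sim\sigma/s$ independently. Using an independent coin, let $\xi'=\xi/\sqrt{1-p}$ with probability $1-p$, and $\xi'=\sqrt{s/p}\,\omega$ with probability $p$. Its law $\nu'$ satisfies $(\nu')^\circ=\mu$, and as $p\downarrow0$,

$$
\mathbb E\|\xi'-\widehat\xi\|^2
=\mathbb E\|\xi-\sqrt{1-p}\,\widehat\xi\|^2+\mathbb E\|\sqrt s\,\omega-\sqrt p\,\widehat\xi\|^2
\longrightarrow\mathbb E\|\xi-\widehat\xi\|^2+s .
$$

Thus $\nu'\in\mathbb B_{\varepsilon'}$ for small $p$. Finally, put $r=(\varepsilon/\varepsilon')^2$. The mixture $r\nu'+(1-r)\widehat\nu$ lies in $\mathbb B_\varepsilon$ and has rate at least $r\rho(\mu)$. Letting $\varepsilon'\downarrow\varepsilon$ gives $\bar\rho\ge\rho(\mu)$. ∎

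### 3.2. The Projected Gradient Scheme

Let $\Theta$ be a compact convex subset of a Euclidean space, with diameter $D$. Its points represent noise models. Assign to each $\theta\in\Theta$, in a Borel way, a certificate $\chi_\theta=(V_\theta,k_\theta)$. Fix $\delta>0$ and suppose that

$$
V_\theta(x)\le\kappa\|x\|^2,\qquad V_\theta(y+w)\le e^\delta V_\theta(y)+c\|w\|^2\tag{3.1}
$$

for all $\theta,x,y,w$.

Such constants exist whenever only finitely many certificates are used. Indeed, on the sphere $\|y\|^2+\|w\|^2=1$, the function $V(y+w)-e^\delta V(y)$ is bounded, and it is negative for small $w$. For quadratic forms bounded by $\kappa\|x\|^2$, one can take $c=\kappa/(1-e^{-\delta})$.

Let $g_t$ be $\mathcal F_{t+1}$-measurable vectors with $\|g_t\|\le G$, where $G>0$. Set

$$
L=\lceil1+\delta^{-1}\log\kappa\rceil,\qquad\eta=\frac{2\delta}{LG^2}.
$$

Start from any $\theta_0\in\Theta$. During block $b$, meaning $bL\le t<(b+1)L$, apply the feedback of $\chi_{\theta_b}$. Then update

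$$
\theta_{b+1}=\operatorname{Proj}_\Theta\Big(\theta_b+\eta\sum_{t=bL}^{(b+1)L-1}g_t\Big).\tag{3.2}
$$

The next lemma lets progress of $\theta_b$ toward the true model pay for growth of the state. It does not require $\theta_b$ to converge.

**Lemma 3.3.** *Suppose there are $\theta^*\in\Theta$ and $\gamma>0$ such that, for every $b$ and every $t$ in block $b$,*

$$
\mathbb E\big[V_{\theta_b}(A_tx_t+B_tu_t)\,e^{-\langle g_t,\theta^*-\theta_b\rangle}\,\big|\,\mathcal F_t\big]\le\gamma V_{\theta_b}(x_t).\tag{3.3}
$$

*Put $\lambda=\gamma e^{3\delta}$ and $C=\max(\kappa,c)\exp\big(D^2/(2\eta)+2LGD+2\delta L\big)$. Then, for all $T$,*

$$
\mathbb E\|x_T\|^2\le C\Big(\lambda^T\|x_0\|^2+\sum_{t<T}\lambda^{T-1-t}\,\mathbb E\|w_t\|^2\Big).\tag{3.4}
$$

*Proof.* For $0\le s\le L$, put $S_{b,s}=\sum_{i<s}g_{bL+i}$ and

$$
\Psi_{b,s}=V_{\theta_b}(x_{bL+s})\exp\Big(\frac{\|\theta_b-\theta^*\|^2}{2\eta}-\langle S_{b,s},\theta^*-\theta_b\rangle+2\delta s\Big).
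$$

The exponent lies between $-LGD$ and $E:=D^2/(2\eta)+LGD+2\delta L$. By (3.1) and (3.3), for $s<L$,

$$
\mathbb E\Psi_{b,s+1}\le\lambda\,\mathbb E\Psi_{b,s}+ce^E\,\mathbb E\|w_{bL+s}\|^2 .
$$

The projection is nonexpansive and $\eta\|S_{b,L}\|^2/2\le\delta L$. Hence

$$
\frac{\|\theta_{b+1}-\theta^*\|^2}{2\eta}\le\frac{\|\theta_b-\theta^*\|^2}{2\eta}-\langle S_{b,L},\theta^*-\theta_b\rangle+\delta L .
$$

Also $V_{\theta_{b+1}}\le\kappa V_{\theta_b}\le e^{\delta L}V_{\theta_b}$. Together these give $\Psi_{b+1,0}\le\Psi_{b,L}$. Iterate, and use $\Psi_{0,0}\le\kappa e^E\|x_0\|^2$ and $\Psi_{b,s}\ge e^{-LGD}\|x_{bL+s}\|^2$. ∎

### 3.3. Rate and Cost Guarantees

**Theorem 3.4 (Minimax identity).** *Let Assumption 2.3 hold and let $\lambda>\bar\rho$. There are a constant $C$ and a deterministic policy that observes only the states, satisfies $\|u_t\|\le C\|x_t\|$, and achieves (3.4) for all $\nu\in\mathcal P$, all $x_0$, all additive noises and all $T$. Moreover,*

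$$
\bar\rho^{\,T}\le J_T(\mathcal P)\le C\lambda^T,\qquad\lim_{T\to\infty}J_T(\mathcal P)^{1/T}=\bar\rho .
$$

*Proof.* Lemma 2.2(i) and (2.2) give $J_T(\mathcal P)\ge\rho(\nu)^T$ for every $\nu\in\mathcal P$. It remains to construct the policy.

Choose $\gamma>\bar\rho$ and $\delta>0$ with $\gamma e^{4\delta}=\lambda$. By Lemmas 2.2, 3.1 and 3.2, the open sets $\{\Lambda_\chi<\gamma\}$ cover $\mathcal P^\circ$. Select a finite family $\mathcal X$ of certificates whose sets cover it. By compactness and Lemma 3.1, there are $\mu_1,\dots,\mu_N\in\mathcal P^\circ$ such that

$$
\min_j\max_{\chi\in\mathcal X}\|\mu-\mu_j\|_\chi\le\gamma\delta\qquad\text{for all }\mu\in\mathcal P^\circ.\tag{3.5}
$$

Take $\Theta=\Delta_N$. By convexity, $\mu_\theta=\sum_j\theta_j\mu_j$ belongs to $\mathcal P^\circ$. Let $\chi_\theta$ be the first member of $\mathcal X$ with $\Lambda_\chi(\mu_\theta)<\gamma$. In block $b$, define

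$$
g_{t,j}=\frac1\gamma\int\varphi_{\chi_{\theta_b},x_t}\,d\mu_j,\qquad j=1,\dots,N,
$$

with $g_t=0$ when $x_t=0$. Thus $\gamma g_t$ is the gradient of the predicted one-step growth with respect to the mixture weights. It is uniformly bounded and is computed from $(\theta_b,x_t)$. The choice of certificate gives $\langle g_t,\theta_b\rangle\le1$.

Let $\nu$ be the true law, and choose $j$ from (3.5) for $\mu=\nu^\circ$. Using $y\le e^{y-1}$, we get

$$
\begin{aligned}
\mathbb E[V_{\theta_b}(A_tx_t+B_tu_t)\mid\mathcal F_t]
&\le\gamma(g_{t,j}+\delta)V_{\theta_b}(x_t)\\
&\le\gamma e^\delta e^{\langle g_t,e_j-\theta_b\rangle}V_{\theta_b}(x_t).
\end{aligned}
$$

Since $g_t$ is $\mathcal F_t$-measurable, (3.3) holds with $\theta^*=e_j$ and with $\gamma e^\delta$ in place of $\gamma$. Lemma 3.3 gives (3.4). Neither the policy nor the constants depend on $\nu$. The input bound holds because $\mathcal X$ is finite. ∎

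**Corollary 3.5 (Robust uncertainty threshold).** *Let Assumption 2.3 hold, with $w_t=0$, $Q\succ0$ and $R\succeq0$. Then*

$$
\sup_{\|x_0\|=1}\inf_\pi\sup_{\nu\in\mathcal P}\mathbb E_\nu^\pi\sum_{t=0}^\infty(x_t^\top Qx_t+u_t^\top Ru_t)<\infty
\quad\Longleftrightarrow\quad\bar\rho<1 .
$$

*For $\mathcal P=\mathbb B_\varepsilon$, the value is finite if $\varepsilon<\varepsilon^*$ and infinite if $\varepsilon>\varepsilon^*$, where*

$$
\varepsilon^*=\inf\{W_2(\nu,\widehat\nu):\ \nu\text{ is a law on }\Omega\text{ with }\rho(\nu)\ge1\}.
$$

*Proof.* Sufficiency follows from Theorem 3.4. Suppose the value is finite. For $\nu\in\mathcal P$, put $F_1=\|\cdot\|^2$ and $F_{j+1}=\|\cdot\|^2+\mathcal T_\nu F_j$. By backward induction, $F_j(x_0)\le\mathbb E_\nu^\pi\sum_{t<j}\|x_t\|^2$ for every policy. Hence $F_j\le c\|\cdot\|^2$ for some $c>1$ independent of $j$ and $\nu$.

It follows that $\mathcal T_\nu F_j\le(1-1/c)F_{j+1}$. Therefore $U_T\le(1-1/c)^TF_{T+1}$, and $\bar\rho\le1-1/c$.

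If $\varepsilon<\varepsilon^*$, Lemma 3.2 shows that $\bar\rho$ is the rate of a law at distance less than $\varepsilon^*$, so $\bar\rho<1$. If $\varepsilon>\varepsilon^*$, the ball contains a law of rate at least one. ∎

Without constraints, the finite covers can be avoided. Let $Z(\nu)=\mathbb E_\nu[\operatorname{vec}\xi\,(\operatorname{vec}\xi)^\top]$ and $\mathcal Z=\{Z(\nu):\nu\in\mathcal P\}$. This set is convex, and it is compact in case (a).

In case (b), put $v_i=\operatorname{vec}\widehat\xi_i$. Then $Z\in\mathcal Z$ exactly when there are vectors $y_i$ with

$$
Z\succeq\frac1M\sum_iy_iy_i^\top,\qquad
\operatorname{Tr}Z+\frac1M\sum_i(\|v_i\|^2-2y_i^\top v_i)\le\varepsilon^2 .
$$

For necessity, let $y_i$ be the conditional mean of $\operatorname{vec}\xi$ given the sample index in an optimal coupling. For sufficiency, draw a uniform index $i$ and add to $y_i$ independent centered Gaussian noise of covariance $Z-M^{-1}\sum_ly_ly_l^\top$. Thus $\mathcal Z$ is compact here too, and projection onto it is a semidefinite program.

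**Proposition 3.6 (Riccati implementation).** *Let Assumption 2.3 hold, with $H=0$ and $d=0$, and fix $\gamma>\bar\rho$. For $Z\in\mathcal Z$, the Riccati equation*

$$
x^\top Px=\min_u\big\{\|z\|^2+\gamma^{-1}\langle zz^\top\otimes P,Z\rangle\big\},\qquad z=(x,u),
$$

*has a solution $P_Z$ with $I\preceq P_Z\preceq\kappa I$, where $\kappa$ does not depend on $Z$. Run (3.2) on $\Theta=\mathcal Z$ with the minimizing linear feedback and*

$$
g_t=\frac{z_tz_t^\top\otimes P_{\theta_b}}{\gamma\,x_t^\top P_{\theta_b}x_t},\qquad G=\frac{\sqrt m\,\kappa}{\gamma},
$$

*taking $g_t=0$ at $x_t=0$. Then (3.4) holds for every $\nu\in\mathcal P$, with the constants of Lemma 3.3.*

*Proof.* We have $\langle zz^\top\otimes P,Z(\nu)\rangle=\mathbb E_\nu[(\xi z)^\top P\xi z]$. The Riccati iterates started from zero are therefore the finite horizon values for the stage costs $\gamma^{-t}\|z_t\|^2$. They increase, and Theorem 3.4 with a rate in $(\bar\rho,\gamma)$ bounds them uniformly in $Z$. Their limit $P_Z$ is Borel in $Z$ and solves the equation by continuity.

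The equation gives $\|z_t\|^2\le x_t^\top P_{\theta_b}x_t$ and $\langle g_t,\theta_b\rangle\le1$. In particular, $\|g_t\|\le G$. For $\theta^*=Z(\nu)$, the true one-step growth is

$$
\gamma\langle g_t,\theta^*\rangle\le\gamma e^{\langle g_t,\theta^*-\theta_b\rangle},
$$

which is (3.3). ∎

We next remove convexity. Let $\nu_1,\dots,\nu_N$ be laws with finite second moments. Put $\nu_\Sigma=\sum_j\nu_j$ and $f_j=d\nu_j/d\nu_\Sigma\in[0,1]$. Their geometric mixtures are

$$
d\nu^\theta=\prod_jf_j^{\theta_j}\,d\nu_\Sigma,\qquad\theta\in\Delta_N,
$$

with $0^0=1$. These measures are not normalized.

**Theorem 3.7 (Finite ambiguity sets).** *Let $\mathcal P=\{\nu_1,\dots,\nu_N\}$, with past coefficients observed as in Section 2.1. Then*

$$
\lim_{T\to\infty}J_T(\mathcal P)^{1/T}=\sup_{\theta\in\Delta_N}\rho(\nu^\theta).
$$

*Proof.* The arithmetic–geometric mean inequality, applied to the path densities, gives

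$$
(\nu^\theta)^{\otimes T}\le\sum_j\theta_j\nu_j^{\otimes T}.
$$

Lemma 2.2(i) and (2.2) then give $J_T(\mathcal P)\ge\rho(\nu^\theta)^T$.

For the upper bound, fix $\gamma>\sup_\theta\rho(\nu^\theta)$ and put $d\nu^{\theta,s}=\prod_j(f_j+s)^{\theta_j}d\nu_\Sigma$. For each $\theta$, choose a certificate with $\Lambda_\chi(\nu^\theta)<\gamma$. By dominated convergence and Lemma 3.1, $\Lambda_\chi(\nu^{\theta,s_\theta})<\gamma$ for some $s_\theta>0$. For the same reason, $\Lambda_\chi(\nu^{\theta',s_\theta})<\gamma$ for all $\theta'$ near $\theta$.

Take a finite subcover of $\Delta_N$, and let $s$ be the least of the corresponding $s_\theta$. Since $\nu^{\theta,s}$ increases with $s$, we obtain a Borel assignment of finitely many certificates with $\Lambda_{\chi_\theta}(\nu^{\theta,s})<\gamma$.

Run (3.2) with the bounded signals $g_{t,j}=\log(f_j(\xi_t)+s)$. Under $\nu_j$, take $\theta^*=e_j$. The left side of (3.3) equals

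$$
\int V_{\theta_b}(Ax_t+Bu_t)\,\frac{f_j}{f_j+s}\,d\nu^{\theta_b,s}\le\gamma V_{\theta_b}(x_t).
$$

Lemma 3.3 gives the rate $\gamma e^{3\delta}$ for every $\delta>0$, which proves the claim. ∎

Finally, we consider persistent additive noise. Let $\zeta_t=(\xi_t,w_t)$ be i.i.d. with law $\mathbb P$, and let $x_0=0$. Past values of $\zeta_t$ can be recovered from the observed states and coefficients. With $\ell(x,u)=x^\top Qx+u^\top Ru$, define

$$
\bar J(\pi,\mathbb P)=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}\ell(x_t,u_t),\qquad
\bar J^*(\mathbb P)=\inf_\pi\bar J(\pi,\mathbb P).
$$

**Theorem 3.8 (Optimal expected average cost).** *Let Assumption 2.3 hold, with $\bar\rho<1$, $d=0$, $Q\succ0$ and $R\succ0$. There is one policy $\pi$, using the observed coefficients, such that $\bar J(\pi,\mathbb P)=\bar J^*(\mathbb P)$ for every $\mathbb P$ with finite fourth moments whose $\xi$-marginal lies in $\mathcal P$.*

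*Proof.* **Step 1: splitting the state.** Apply the policy of Theorem 3.4, with $\lambda<1$, to an auxiliary system

$$
x'_{t+1}=A_tx'_t+B_tu'_t+w'_t,\qquad x'_0=0 .
$$

Summing (3.4) gives $\sum_{t<T}\mathbb E\ell(x'_t,u'_t)\le C_1\sum_{t<T}\mathbb E\|w'_t\|^2$, with $C_1$ independent of $\mathbb P$ and $T$.

A *plan* $p$ of length $h$ is a sequence of bounded Borel maps $v_s(\zeta_0,\dots,\zeta_{s-1})\in\mathcal K$, $s<h$. It generates $y_0=0$ and $y_{s+1}=A_sy_s+B_sv_s+w_s$. Set

$$
r(p)=\frac1h\,\mathbb E\sum_{s<h}\ell(y_s,v_s),\qquad
q(p)=\frac{C_1}{h}\,\mathbb E\|y_h\|^2,\qquad F=\sqrt r+2\sqrt q .
$$

Execute plans one after another. At the last step of each plan, set $w'_t=y_h$ and reset $y$ to zero. At other steps, set $w'_t=0$. Apply $u=v+u'$, which is feasible because $\mathcal K$ is a convex cone. Then $x=y+x'$, and Minkowski's inequality gives

$$
\Big(\sum_{t<T}\mathbb E\ell(x_t,u_t)\Big)^{1/2}\le
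\Big(\sum_{t<T}\mathbb E\ell(y_t,v_t)\Big)^{1/2}+
\Big(C_1\sum_{t<T}\mathbb E\|w'_t\|^2\Big)^{1/2}.\tag{3.6}
$$

Repeating a single plan shows that $\sqrt{\bar J^*}\le\sqrt{r(p)}+\sqrt{q(p)}<\infty$. Hence

$$
F(p)\ge\sqrt{\bar J^*}+\sqrt{q(p)}.\tag{3.7}
$$

**Step 2: a countable family suffices.** Consider maps that vanish outside a cube, are constant on the cells of a dyadic grid, and take values in a fixed countable dense subset of $\mathcal K$ containing zero. For every $\mathbb P$, they are $L^2$-dense among square-integrable $\mathcal K$-valued maps. Enumerate the resulting plans as $p_1,p_2,\dots$, with repetitions, so that $p_i$ has length and sup norm at most $i$.

Take any policy with finite average cost $\bar J$. Its inputs are square-integrable because $R\succ0$. Averaging over its seed preserves feasibility and does not increase the cost, so we may assume it is deterministic. Since $Q\succ0$, $\mathbb E\|x_h\|^2$ is bounded along some sequence $h\to\infty$. The corresponding truncations have $r\le\bar J+o(1)$ and $q\to0$.

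For fixed $h$, both $r$ and $q$ are continuous in the inputs in $L^2$, because $\zeta_s$ is independent of the past. Together with (3.7), this proves $\inf_iF(p_i)=\sqrt{\bar J^*}$.

**Step 3: selecting plans.** Use the zero plan of length one at time zero. At time $j!$, for each $i\le j$, cut the observed noise into segments of the length of $p_i$. Replay $p_i$ on these segments to obtain sample means $\widehat r,\widehat q$, and put $\widehat F=\sqrt{\widehat r}+2\sqrt{\widehat q}$. Let $\widehat p_j$ be the first minimizer of $\widehat F$. Repeat it until time $(j+1)!$. Its length divides the length of this interval.

By independence, these plans satisfy $\mathbb E\|y_{s+1}\|^4\le c_0(\mathbb E\|y_s\|^4+j^4+1)$. Thus each sampled quantity has variance at most $c_1^j$, where $c_0$ and $c_1$ may depend on $\mathbb P$. Each mean uses at least $(j-1)!$ independent samples. Since $|\sqrt a-\sqrt b|^2\le|a-b|$,

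$$
\mathbb E\max_{i\le j}|\widehat F(p_i)-F(p_i)|^2\le10j\Big(\frac{c_1^j}{(j-1)!}\Big)^{1/2}\longrightarrow0 .
$$

Therefore $F(\widehat p_j)\to\sqrt{\bar J^*}$ in $L^2$. By (3.7), $\mathbb Eq(\widehat p_j)\to0$. Since $r\le F^2$, also $\limsup_j\mathbb Er(\widehat p_j)\le\bar J^*$.

The noise from time $j!$ onward is independent of $\widehat p_j$. For $j!\le T<(j+1)!$, completing the current plan adds at most $j=o(T)$ steps. By Cesàro averaging, the two expressions under the square roots on the right of (3.6) are at most $(\bar J^*+o(1))T$ and $o(T)$, respectively. This proves the theorem. ∎

## 4. Examples

Call a policy *memoryless homogeneous* if $u_t=\|x_t\|k_t(x_t/\|x_t\|)$, with $u_t=0$ at the origin. This class contains all time-varying linear gains. For a scalar state, it is the class of two-piece linear policies in [4, 6].

### 4.1. Two-Piece Policies on a Wasserstein Ball

Take $m=1$, $n=3$ and $\tau=10^{-5}$, and write $\xi=(a,b_1,b_2,b_3)$. Let $\Omega=\mathbb R^4$, $\varepsilon^2=1/2$, and

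$$
\mathcal K=\{(1,\tau\alpha,\tau(1-\alpha)):0\le\alpha\le1\},\qquad
\widehat\xi_1=\big(0,0,\tfrac1{4\tau},0\big),\qquad
\widehat\xi_2=\big(0,0,0,-\tfrac1{4\tau}\big).
$$

**Proposition 4.1.** *For this ball, $\bar\rho\le(1+\tau)^2$. If $x_0$ is uniform on $\{\pm1\}$, every time-varying two-piece policy satisfies, for even $T$,*

$$
\sup_{\nu\in\mathbb B_\varepsilon}\mathbb E_\nu x_T^2\ge\tfrac12(1+2^{-10})^{T/4}.
$$

*Proof.* Let $Y_s$ be the next state from $s\in\{+1,-1\}$. The row vector $(\mathbb E(x_t^+)^2,\mathbb E(x_t^-)^2)$ evolves by right multiplication with the matrix $N_t(s,\pm)=\mathbb E(Y_s^\pm)^2$.

For a law in the ball, choose a coupling $\xi=\widehat\xi+\Delta$ with $\mathbb E\|\Delta\|^2\le1/2$. For pairs of random variables, write $|Y|_*^2=\sum_s\mathbb EY_s^2$. The pair $S_s=s\Delta_a+\Delta_{b_1}$ satisfies $|S^+|_*^2+|S^-|_*^2\le1$.

If $|S^+|_*^2\le1/2$, use $\alpha=1$ at both signs and all times. The nominal contribution to $Y$ is then nonnegative and has norm $1/4$, so

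$$
|Y^+|_*\le\tfrac14+\tfrac1{\sqrt2}+\tau\le1+\tau,\qquad|Y^-|_*\le1+\tau .
$$

Otherwise use $\alpha=0$, which gives the symmetric bounds. Both column sums of $N_t$ are at most $(1+\tau)^2$. This proves the first claim.

Now fix a policy $(\alpha_t^+,\alpha_t^-)$, and put $p_t=\alpha_t^+$ and $q_t=1-\alpha_t^-$. Obtain $\nu_+$ by moving $\widehat\xi_1$ by $(1,1,0,0)/\sqrt2$. Obtain $\nu_-$ by moving $\widehat\xi_2$ by $(1,-1,0,0)/\sqrt2$. Both laws lie in the ball. Under $\nu_+$,

$$
N_t(+,+)\ge1+\frac{p_t}4,\qquad N_t(+,-)=\frac{(1-p_t)^2}{32},\qquad N_t(-,+)=\frac{(1-q_t)^2}{32}.
$$

Under $\nu_-$, $N_t(-,-)\ge1+q_t/4$. Multiply the $(+,+)$ entry of $N_tN_{t+1}$ under $\nu_+$ by its $(-,-)$ entry under $\nu_-$. The product is at least

$$
1+\frac{p_t+q_{t+1}}4+2^{-10}(1-p_t)^2(1-q_{t+1})^2\ge1+2^{-10}.
$$

Hence $\mathbb E_{\nu_+}x_T^2\cdot\mathbb E_{\nu_-}x_T^2\ge\frac14(1+2^{-10})^{T/2}$, which proves the second claim. ∎

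Multiplying the samples and the radius by $s$ multiplies both rates by $s^2$. Since $(1+\tau)^2<(1+2^{-10})^{1/4}$, a suitable scaling gives a ball that Theorem 3.4 stabilizes, although every two-piece policy has exponentially growing worst-case cost.

### 4.2. An Arbitrarily Large Gap

The preceding gap is numerically small. In higher dimension it can be arbitrarily large, even without constraints.

Fix $\beta\in(0,1)$. Choose integers $h$ and $m=n$ with $2^{-h}\le\beta^4$ and $m\ge h(4/\beta^2)^h$. For $p\in\Delta_m$, let $\nu_p$ be the law of the linear map that sends $(x,u)$, with probability $1/3$ each, to

$$
\sigma\sqrt3\,(x_J-u_J)e_J,\qquad
\sigma\sqrt{3\beta m}\,(x_I-u_I)e_I,\qquad
\sigma\sqrt3\,\beta m\,u_Ie_{I'} .
$$

Here $J\sim p$, the indices $I,I'$ are uniform, $\sigma$ is a uniform sign, and all are independent. The family $\mathcal P=\{\nu_p\}$ satisfies Assumption 2.3(a).

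**Proposition 4.2.** *For this family, $\bar\rho\le3\beta/2$. If $x_0$ is uniform on $\{\pm e_i\}$, every memoryless homogeneous policy satisfies $\sup_p\mathbb E_{\nu_p}\|x_T\|^2\ge8^{-T}/m$ whenever $h$ divides $T$.*

*Proof.* For $P=\operatorname{diag}(P_i)\succ0$, the expected value of the quadratic form after one step is

$$
\sum_i(p_i+\beta)P_i(x_i-u_i)^2+\beta^2(\operatorname{Tr}P)\|u\|^2 .
$$

Minimizing over $u$ gives a diagonal form $P'$ with entries

$$
P_i'=\frac{(p_i+\beta)P_i\,\beta^2\operatorname{Tr}P}{(p_i+\beta)P_i+\beta^2\operatorname{Tr}P}
\le\beta P_i+\frac\beta2\sqrt{p_iP_i\operatorname{Tr}P}.
$$

Here we used that $ab/(a+b)$ is 1-Lipschitz in $a$ and at most $\sqrt{ab}/2$. Cauchy–Schwarz gives $\operatorname{Tr}P'\le\frac32\beta\operatorname{Tr}P$, which proves the first claim.

Now fix a memoryless homogeneous policy. The state always lies on a coordinate axis and has a symmetric law. Let $s_{i,t}$ and $l_{i,t}$ be the averages of $(x_i-u_i)^2$ and $\|u\|^2$ over $x=\pm e_i$ at time $t$. Then $s_{i,t}+l_{i,t}\ge1/2$. Under $p=e_j$, the moments $X_i(t)=\mathbb Ex_{t,i}^2$ satisfy

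$$
X_i(t+1)\ge(\beta+\mathbf 1_{i=j})s_{i,t}X_i(t)+\beta^2\sum_{i'}l_{i',t}X_{i'}(t).
$$

Read the coefficients as transition weights between indices. Call $i$ *active* at time $t$ if $l_{i,t}\ge1/4$. Every self-transition, and every transition out of an active index, has weight at least $\beta^2/4$. When $j$ is inactive, its self-transition has weight at least $1/4$.

Consider a block of $h$ steps. Call a time *crowded* if at least $m/h$ indices are active. Let $n_j$ count the uncrowded times in the block at which $j$ is active. Then $\sum_jn_j\le m$. We claim that the total weight from $j$ to $j$ across the block is at least

$$
4^{-h}\beta^{2(1+n_j)}.\tag{4.1}
$$

Suppose $j$ is active at some time $t$ and a later time $t'$ in the block is crowded. A path can move at time $t$ to any index active at $t'$, wait there, and return at $t'$. These paths have total weight at least $(m/h)(\beta^2/4)^h\ge1$. Otherwise, $j$ is active at no more than one crowded time, and the constant path gives (4.1).

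The geometric mean of (4.1) over $j$ is at least $4^{-h}\beta^4\ge8^{-h}$. Multiply over the blocks and use $X_j(0)=1/m$. ∎

### 4.3. Failure of the Identity without Convexity

Consider the unconstrained scalar system $x_{t+1}=ax_t+b_tu_t$ with $b_t\in\{\pm1\}$. A measure with masses $q_+$ and $q_-$ on the two values has rate

$$
\min_k\{q_+(a+k)^2+q_-(a-k)^2\}=\frac{4a^2q_+q_-}{q_++q_-}.
$$

Let $\mathcal P$ consist of the two laws with probabilities $(p,1-p)$ and $(1-p,p)$, where $0<p<1$. Every geometric mixture has $q_+q_-=p(1-p)$, and equal weights minimize $q_++q_-$. Theorem 3.7 gives

$$
\bar\rho=4a^2p(1-p),\qquad\lim_{T\to\infty}J_T(\mathcal P)^{1/T}=2a^2\sqrt{p(1-p)}.
$$

For $a^2=2$ and $p=1/10$, these rates are $0.72$ and $1.2$. Each law can be stabilized, and the observations identify it almost surely. Nevertheless, no policy stabilizes both in mean square.

## 5. Conclusion

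For the Wasserstein balls and compact convex sets of Assumption 2.3, ignorance of the coefficient law does not change the optimal worst-case mean-square rate. This holds in every state dimension and under state-proportional input constraints. It identifies the critical ambiguity radius, and a projected gradient update of the noise model yields a stabilizing controller at every smaller radius. Memoryless homogeneous policies can fail below that radius. For finite sets of laws, geometric mixtures determine the loss caused by nonconvexity.

The optimal prefactor, the complexity of computing $\bar\rho$, and the case of partial state observation remain open.
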